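# The Approximation Threshold of Robust Classification with General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust classification model (RCM) becomes non-convex when the uncertainty sets of the two classes overlap. We determine how well it can be approximated when the uncertainty sets and the norm on the classifier are all given by linear programs. Let $d$ be the dimension of the classifier and $N$ the input length. Under the randomized exponential time hypothesis (ETH), no polynomial-time algorithm attains the ratio $d^{2/3}/(\log d)^c$ for a certain constant $c$, even when $N$ is quasi-polynomial in $d$. A randomized algorithm attains $O((d\log N)^{2/3})$, so the exponent $2/3$ is exact. The same threshold holds for containment of projected polytopes and for quadratic programming with a Hessian of rank at most $d$. If the norm may be preprocessed for free, the worst-case exponent is exactly $1/2$ under non-uniform ETH.

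## 1. Introduction

Many binary classifiers, including $\nu$-SVM, the minimax probability machine and Fisher discriminant analysis, are instances of one max-min problem. Takeda, Mitsugi and Kanamori (2012) named it the *robust classification model* (RCM). Each class is represented by a convex uncertainty set $\mathcal U_\pm\subset\mathbb R^d$. With $\mathcal U=\{x_+-x_- \mid x_\pm\in\mathcal U_\pm\}$, the problem is

$$\max_{w:\|w\|_Y=1}\ \min_{x\in\mathcal U}x^\top w,\qquad \|w\|_Y:=\max_{y\in Y}y^\top w, \tag{1}$$

where $Y$ is a symmetric convex body. They take $Y$ to be the Euclidean ball and also discuss the $L_1$-norm. General norms were studied by Gotoh and Uryasev (2017).

Problem (1) is essentially convex when $0\notin\mathcal U$. The new classifiers that RCM offers, as well as E$\nu$-SVM (Perez-Cruz et al., 2003), belong to the case $0\in\operatorname{int}(\mathcal U)$. For this case Takeda et al. gave a local search with no guarantee on its value. Our aim is to find the best guarantee that any efficient method can offer for all polyhedral uncertainty sets and norms.

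Several parts of the picture are known. For the Euclidean norm, the case of two ellipsoids is solvable in polynomial time (Iwata et al., 2015), and the best ratio with oracle access to $\mathcal U$ is of order $\sqrt{d/\log d}$ (Brieden et al., 2001). Brieden (2002) and Bhattiprolu (2026) give inapproximability results for explicit polytopes. For a general norm, (1) is the polytope containment problem, which is hard to solve exactly (Freund & Orlin, 1985). A barycentric spanner (Awerbuch & Kleinberg, 2004) gives the ratio $O(d)$. For the closely related quadratic programming problem, the classical ratio is quadratic in the number of variables (Vavasis, 1992; Ye, 1992). Bellare and Rogaway (1995) excluded a ratio $2^{(\log N)^\delta}$, for some $\delta>0$, unless NP has quasi-polynomial algorithms. These results do not determine the exponent of $d$ for explicit inputs.

*Table 1.* Ratios in randomized polynomial time. The lower bounds hold for instances with $\log N\le(\log d)^{O(1)}$.

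| Problem | Attainable | Not attainable | Hypothesis |
|---|---|---|---|
| RCM, polytope containment | $O((d\log N)^{2/3})$ | $d^{2/3}/(\log d)^c$ | randomized ETH |
| Quadratic programming, rank $\le d$ | $O((d\log N)^{2/3})$ | $d^{2/3}/(\log d)^c$ | randomized ETH |
| RCM with a preprocessed norm | $\sqrt d$ | $d^{1/2-\epsilon}$ | non-uniform ETH |

The main contribution is the lower bound with exponent $2/3$ in Table 1. A linear program can commit to a small part of an unknown Boolean assignment, and such partial solutions limit the gap that a reduction can create. We build an indefinite objective by inclusion-exclusion, so that it nearly vanishes on every partial solution and is large on a complete one. The proof does not use the PCP theorem.

A second contribution concerns norms that are known in advance. A higher-order version of the construction shows that the exponent $1/2$ given by John's theorem cannot be improved.

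We also give an algorithm, assembled from standard tools, to show that the exponent $2/3$ in the lower bound cannot be raised.

Section 2 fixes the setting and relates the problems of Table 1. Section 3 develops the construction, and Section 4 derives the lower bounds from it. Section 5 describes the algorithm, and Section 6 lists what remains open.

## 2. Robust Classification Model with a General Norm

### 2.1. Problem Settings

Every polytope is given as a projection $\{Cz\mid Az\le b\}$ with rational data. Convex hulls and reduced convex hulls have descriptions of this form. Such descriptions are preserved, with polynomial growth, by linear images and Minkowski sums. By linear programming (LP) duality, they are also preserved by taking the polar of a polytope with $0$ in its interior.

We write $N\ge d$ for the input length, $\|\cdot\|$ for the Euclidean norm and $\operatorname{aconv}(\mathcal V)$ for $\operatorname{conv}(\mathcal V\cup-\mathcal V)$. "Symmetric" means symmetric about the origin.

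Throughout, $0\in\operatorname{int}(\mathcal U)$. Then (1) minimizes the positive function $h(w)=\max_{x\in\mathcal U}(-x^\top w)$ over $\|w\|_Y=1$. An algorithm has *ratio* $\alpha$ if, with probability at least $2/3$, it returns a feasible $w$ for which $h(w)$ is at most $\alpha$ times the minimum.

*Randomized ETH* (Impagliazzo & Paturi, 2001) states that, for some $\epsilon>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\epsilon n})$. It implies the same statement for formulas promised to have at most one satisfying assignment (Calabro et al., 2008). *Non-uniform ETH* is the corresponding statement for circuits.

### 2.2. Equivalence to Other Problems

For symmetric polytopes $K,Y\subset\mathbb R^d$, consider the bilinear problem

$$G(K,Y)=\max_{w\in K,\ y\in Y}w^\top y. \tag{2}$$

**Lemma 2.1.** *Let $K_0=\{w\mid h(w)\le1\}$ and $G_0=\max_{w\in K_0}\|w\|_Y$. The optimal value of (1) is $-1/G_0$, and $1/G_0$ is the largest $t$ with $tY\subset\mathcal U$. A ratio $\alpha$ for (2) gives a ratio $2\alpha$ for (1). A ratio $\alpha$ for (1) gives a ratio $\alpha$ for (2) when $K$ and $Y$ are full-dimensional.*

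*Proof.* By homogeneity, $\min_{w\ne0}h(w)/\|w\|_Y=1/G_0$. Comparing support functions shows that $tY\subset\mathcal U$ if and only if $t\|w\|_Y\le h(w)$ for all $w$.

To solve (1), apply (2) to $K=K_0-K_0$. Write the output as $w'-w''$ with $w',w''\in K_0$, and normalize the one with the larger $Y$-norm. To solve (2), let $\mathcal U_+=\mathcal U_-$ be one half of the polar of $K$, so that $K_0=K$. □

A *quadratic program of rank at most $d$* maximizes $\varphi(z)=z^\top Hz+c^\top z$ over a polytope $\mathcal Z$, where $H$ is symmetric and has rank at most $d$. We use the standard measure for this problem (Vavasis, 1992): a point $z\in\mathcal Z$ has ratio $\alpha$ if

$$\varphi(z)-\varphi_{\min}\ge(\varphi_{\max}-\varphi_{\min})/\alpha. \tag{3}$$

**Lemma 2.2.** *A ratio $\alpha$ for (2) gives a ratio $32\alpha$ for quadratic programs of rank at most $d$.*

*Proof.* Factor $H=B_1^\top B_2$, where both factors have $d$ rows. Then $G=\max\{e^\top He'\mid e,e'\in\mathcal Z-\mathcal Z\}$ is an instance of (2). Suppose that $e^\top He'\ge G/\alpha$. By polarization, one of the vectors $(e\pm e')/2$, written as $z_1-z_2$ with $z_1,z_2\in\mathcal Z$, satisfies $|(z_1-z_2)^\top H(z_1-z_2)|\ge G/(2\alpha)$. Hence two of the values of $\varphi$ at $z_1$, $z_2$ and their midpoint differ by at least $G/(8\alpha)$. The best of these three points suffices if $\varphi_{\max}-\varphi_{\min}\le4G$.

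Otherwise, maximize the linearization of $\varphi$ at any point of $\mathcal Z$. The linearization error is at most $G$, so the maximizer has value at least $\varphi_{\max}-2G$ and ratio 2. □

## 3. Encoding Assignments in a Linear Program

Fix an integer $J\ge2$. The exponent $2/3$ needs only $J=2$. Implicit constants may depend on $J$.

Take a 3-CNF formula on $n$ variables. By adding $o(n)$ variables that are forced to be zero, we may assume $n=\ell^{8J}$ for a sufficiently large integer $\ell$. Put

$$M=4^\ell,\qquad q=M^{3J},\qquad D=\ell^2,\qquad k=n/D^J,\qquad L=2JD^J.$$

Note that $D^J=n^{1/4}$, and that $M$ grows faster than any power of $n$.

### 3.1. Polynomials on a Random Grid

Let $\mathcal P$ be the space of polynomials $f(\xi_1,\dots,\xi_J,u)$ over $\mathbb F_q$ with degree less than $D$ in each $\xi_j$ and less than $k$ in $u$. Let $\mathcal P_0\subset\mathcal P$ consist of those that do not involve $u$. A member of $\mathcal P$ has $n$ coefficients. We identify an assignment with the polynomial whose coefficients are its bits.

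A *coordinate* is a pair $c=(j,b)\in[J]\times[M]$. Each coordinate receives an independent uniform value $\alpha_c\in\mathbb F_q$. A *flat* is a nonempty set $F$ of coordinates with distinct first entries, and a *point* is a flat of size $J$. The restriction $f|_F$ substitutes $\xi_j=\alpha_{(j,b)}$ for all $(j,b)\in F$, and $f|_\emptyset=f$. The polynomials $f|_F$ with $f\in\mathcal P$ are the *labels* of $F$. For $J=2$, the flats are the $2M$ lines and $M^2$ points of a grid.

**Lemma 3.1.** *With probability $1-o(1)$, every $p\in\mathcal P_0$ has a set $B_p$ of fewer than $L$ coordinates such that*

$$p|_F=0\ \text{ and }\ c\in F\setminus B_p\quad\Longrightarrow\quad p|_{F\setminus\{c\}}=0. \tag{4}$$

*In that case, $p\mapsto(p|_{F_1},\dots,p|_{F_L})$ is injective on $\mathcal P_0$ for any $L$ pairwise disjoint flats.*

*Proof.* Call a sequence $(F_1,c_1),\dots,(F_s,c_s)$ *accidental* for $p$ if, for every $i$,

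$$c_i\in F_i\setminus(F_1\cup\dots\cup F_{i-1}),\qquad p|_{F_i}=0,\qquad p|_{F_i\setminus\{c_i\}}\ne0.$$

Fix $p$ and a sequence satisfying the first condition. Expose the values flat by flat, with $\alpha_{c_i}$ last within $F_i$. If $p|_{F_i\setminus\{c_i\}}\neq0$, fewer than $D$ values of $\alpha_{c_i}$ make $p|_{F_i}$ vanish. The sequence is therefore accidental with probability at most $(D/q)^s$.

There are at most $J(2M)^J$ pairs $(F,c)$, and $J(2M)^JD\le q^{0.4}$. Hence the probability that some $p$ has an accidental sequence of length $2D^J$ is at most $q^{D^J}q^{-1.2D^J}=o(1)$.

Outside this event, take a maximal accidental sequence for $p$ and let $B_p$ be the union of its flats. Then $|B_p|<L$, and maximality gives (4). Among $L$ disjoint flats, one misses $B_p$. If $p$ vanishes on that flat, repeated use of (4) gives $p=0$. □

From now on we assume the conclusion of Lemma 3.1.

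### 3.2. Feature Vectors and Their Cancellation

Take a real Euclidean space with an orthonormal basis $e_{F,a}$, indexed by flats $F$ and their labels $a$. Let $\omega_F=M^{J-|F|}$, which is the number of points $Q\supseteq F$. Let $\sigma_F=(-1)^{|F|+1}$, and define $Se_{F,a}=\sigma_Fe_{F,a}$. The *complete* and *partial* feature vectors are

$$\Phi(f)=\sum_F\sqrt{\omega_F}\,e_{F,f|_F},\qquad \Psi(F,a)=\sum_{F'\supseteq F}\sqrt{\omega_{F'}}\,e_{F',a|_{F'}}.$$

Let $\mathcal J$ be the set of partial feature vectors. Counting flats gives

$$\|\Phi(f)\|^2=\sum_F\omega_F\le(2M)^J,\qquad \Phi(f)^\top S\Phi(f)=M^J,\qquad \|\Psi(F,a)\|^2\le(2M)^{J-1}. \tag{5}$$

Thus partial vectors can be long. The next lemma shows that the form $S$ nevertheless almost vanishes on them.

**Lemma 3.2.** *For $\Psi,\Psi'\in\mathcal J$ and $f\in\mathcal P$, both $|\Psi^\top S\Psi'|$ and $|\Psi^\top S\Phi(f)|$ are at most $(4Jn)^J$.*

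*Proof.* Since $\Psi(F,a)^\top S\Phi(f)=\Psi(F,a)^\top S\Psi(F,f|_F)$, it suffices to treat $\Psi=\Psi(F_1,a_1)$ and $\Psi'=\Psi(F_2,a_2)$. The product is zero unless $F_0=F_1\cup F_2$ is a flat. In that case put $g=a_1|_{F_0}-a_2|_{F_0}\in\mathcal P$. Since $\omega_F$ counts points,

$$\Psi^\top S\Psi'=\sum_{\text{points }Q\supseteq F_0}\ \ \sum_{F_0\subseteq F\subseteq Q}\sigma_F\,\mathbf 1[g|_F=0].$$

Let $B$ be the union of the sets $B_p$ over the $k$ coefficients $p\in\mathcal P_0$ of $g$ as a polynomial in $u$. Then $|B|\le kL=2Jn$.

Suppose that $Q$ has a coordinate $c\notin F_0\cup B$. By (4), $g|_{F\cup\{c\}}=0$ is equivalent to $g|_F=0$ for $F_0\subseteq F\subseteq Q\setminus\{c\}$. The terms of the inner sum therefore cancel in pairs. At most $(2Jn)^J$ points remain, and each contributes at most $2^J$ in absolute value. □

### 3.3. The Linear Program

Write $f=\sum_e f_e(u)\xi^e$, and call the $D^J$ polynomials $f_e$ the *rows* of $f$. A *check* is a set $E$ of at most three row indices, and $f|_E=(f_e)_{e\in E}$. The labels of $E$ are the tuples of rows with coefficients in $\{0,1\}$ that satisfy every clause contained in these rows. Thus $f\in\mathcal P$ is a satisfying assignment exactly when $f|_E$ is a label for every check $E$. A *view* $V$ is a flat or a check.

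A *probe* is a tuple $R=(u_i)\in\mathbb F_q^{2L+2}$, and an *answer* is a tuple $A=(p_i)\in\mathcal P_0^{2L+2}$. A label $a$ of $V$ is *compatible* with $(R,A)$ if substituting $u=u_i$ in $a$ gives $p_i|_V$ for every $i$.

The polytope $\mathcal M$ has nonnegative variables $\theta\le1$, $\mu(V,a)$, $\mu(R,A)$ and $\mu(R,A,V,a)$. The last of these is zero unless $a$ is compatible with $(R,A)$. The constraints are

$$\sum_A\mu(R,A)=\theta,\qquad \sum_a\mu(R,A,V,a)=\mu(R,A),\qquad \sum_A\mu(R,A,V,a)=\mu(V,a), \tag{6}$$

$$\mu(R,A,F',a')=\sum_{a:\ a|_{F'}=a'}\mu(R,A,F,a)\qquad\text{for flats }F\subset F'. \tag{7}$$

These are local consistency constraints in the style of Sherali and Adams (1990). Comparing polynomials at random values is the usual fingerprinting device, which Abboud et al. (2017) also used to create gaps from exponential-time hypotheses.

A flat has at most $q^{n/D}=2^{6Jn/\ell}$ labels, and a check has at most $2^{3k}$. There are $2^{O(\ell\sqrt n)}$ pairs $(R,A)$. Hence $\mathcal M$ and $\mathcal J$ can be written down in time $2^{O(n/\ell)}$.

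For $\mu\in\mathcal M$, define

$$\Phi(\mu)=\sum_{F,a}\sqrt{\omega_F}\,\mu(F,a)\,e_{F,a}.$$

We have $0\in\mathcal M$. Each satisfying $f$ gives a point $\mu_f\in\mathcal M$, concentrated on the restrictions of $f$, with $\Phi(\mu_f)=\Phi(f)$. The following theorem describes all the other points.

**Theorem 3.3.** *Every $\mu\in\mathcal M$ admits a decomposition*

$$\Phi(\mu)=\sum_{f\text{ satisfying}}\pi_f\Phi(f)+\psi+\rho, \tag{8}$$

*where $\pi_f\ge0$, $\sum_f\pi_f\le1$, $\psi\in n^J\operatorname{aconv}(\mathcal J)$ and $\|\rho\|\le2$.*

*Proof.* By scaling, assume $\theta=1$. Draw $R$ uniformly and $A$ from $\mu(R,\cdot)$. For each view $V$, draw a label $a_V$ from $\mu(R,A,V,\cdot)/\mu(R,A)$. By (6), each $a_V$ is independent of $R$ and has law $\mu(V,\cdot)$. The $F$-block of $\Phi(\mu)$ is $\sqrt{\omega_F}$ times the law of $a_F$.

Call $(F,a)$ *heavy* if $\mu(F,a)\ge(2M)^{-J}$. There are at most $(2M)^{2J}\le q$ heavy pairs. For each $L$-tuple of heavy pairs with disjoint flats, fix a linear left inverse of the injective map in Lemma 3.1. Apply it to the labels, separately for each power of $u$, to obtain a polynomial in $\mathcal P$. These polynomials form a list $\Lambda$ of size at most $q^L$, which does not depend on $(R,A)$.

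Say that $f$ *matches* if $f(\cdot,u_i)=p_i$ for all $i$. Interpolation commutes with substitution for $u$. So if all labels of one of the above tuples are compatible with $(R,A)$, its interpolant matches.

For fixed $f\in\mathcal P$ and $V$,

$$\Pr[f\text{ matches and }a_V\ne f|_V]\le(k/q)^{2L+2}\le q^{-L-1}. \tag{9}$$

Indeed, $a_V-f|_V$ is independent of $R$ and has degree less than $k$ in $u$. On the event in (9), it is nonzero and vanishes at every $u_i$.

If $f$ is not a satisfying assignment, then $f|_E$ is not a label for some check $E$. Applying (9) to $E$ shows that such an $f$ matches with probability at most $q^{-L-1}$.

Let $\mathcal E$ be the event that some member of $\Lambda$ matches. We split the law of each $a_F$ into three parts.

*The part on $\mathcal E$.* For satisfying $f$, let $\pi_f$ be the probability that $f$ is the first matching member of $\Lambda$. By the two bounds just proved, the measure $\Pr[\mathcal E,\ a_F=\cdot\,]$ is within $2/q$ of $\sum_f\pi_f\delta_{f|_F}$ in $L_1$-norm. This part therefore gives the first term of (8), with an error of squared norm at most $(2M)^J\cdot4/q^2\le1$.

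Outside $\mathcal E$, choose, as a function of $(R,A)$, a maximal family of disjoint flats that have a heavy compatible label. It has fewer than $L$ members, since otherwise an interpolant would match. Let $B$ be its union, so that $|B|<JL$.

*The part outside $\mathcal E$ with $F\cap B=\emptyset$.* The label $a_F$ is compatible, so by maximality it is not heavy. This part of the law thus has total mass at most 1 and all its atoms below $(2M)^{-J}$. Its contribution has squared norm at most $(2M)^{-J}\sum_F\omega_F\le1$.

*The part outside $\mathcal E$ with $F\cap B\ne\emptyset$.* Inclusion-exclusion gives $\mathbf 1[F\cap B\neq\emptyset]=\sum_{\emptyset\ne F_0\subseteq F\cap B}\sigma_{F_0}$. By (7), $a_F$ and $a_{F_0}|_F$ have the same law given $(R,A)$. Hence this part contributes exactly

$$\psi=\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_{\text{flats }F_0\subseteq B}\sigma_{F_0}\Psi(F_0,a_{F_0})\Big].$$

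The sum has at most $(JL)^J\le n^J$ terms. The error from the first part and the contribution of the second part together form $\rho$. □

### 3.4. Dimension Reduction

Let $d=M^{J+1}$, and let $\Gamma$ be a random map from the feature space to $\mathbb R^d$ with independent entries $\pm1/\sqrt d$. We use the matrix deviation inequality (Liaw et al., 2017). It states that, for a bounded set $T$, a standard Gaussian vector $\zeta$ and an absolute constant $C$,

$$\mathbb E\sup_{v\in T}\big|\|\Gamma v\|-\|v\|\big|\le\frac{C}{\sqrt d}\,\mathbb E\sup_{v\in T}|\zeta^\top v|. \tag{10}$$

Write $[v,v']=(\Gamma v)^\top\Gamma Sv'$.

**Lemma 3.4.** *There is an event of probability at least $0.99$, not depending on the formula, on which the following hold with $\delta=O(\sqrt{n/d})$.*

*(i) If each of $v,v'$ is a partial feature vector or the complete feature vector of an assignment, then $\|\Gamma v\|,\|\Gamma Sv\|\le2\|v\|$ and $|[v,v']-v^\top Sv'|\le6\delta\|v\|\|v'\|$.*

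*(ii) For every $\mu\in\mathcal M$, the vectors $\Gamma\Phi(\mu)$ and $\Gamma S\Phi(\mu)$ have norm $O(\sqrt d)$. For $\rho$ in (8), the vectors $\Gamma\rho$ and $\Gamma S\rho$ have norm $O(\sqrt n)$.*

*Proof.* For $|F|=1$, obtain $\Theta(F,a)$ from $\Psi(F,a)$ by dividing each $F'$-block by $|F'|$. By (6) and (7),

$$\Phi(\mu)=\sum_{|F|=1}\sum_a\mu(F,a)\,\Theta(F,a). \tag{11}$$

Let $\mathcal V$ consist of all $\Psi$, all $\Theta$, the vectors $\Phi(f)$ of all $2^n$ assignments, and the images of these vectors under $S$. Put $T=\operatorname{aconv}\{v/\|v\|\mid v\in\mathcal V\}$. Since $|\mathcal V|\le2^{n+2}$, the right side of (10) is $O(\sqrt{n/d})$. By Markov's inequality, with probability $0.99$ we have $|\|\Gamma v\|-\|v\||\le\delta\le1$ throughout $T$.

Part (i) follows by polarization, because $T$ contains the half-sum and half-difference of any two of its generators.

By (5), (8) and (11), the vectors $\Phi(\mu)$ and $\rho$ lie in $\lambda T$ with

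$$\lambda=(JM+n^J)(2M)^{(J-1)/2}+(2M)^{J/2}=O(\sqrt d).$$

So do their images under $S$. Hence $\|\Gamma\Phi(\mu)\|\le2\lambda$ and $\|\Gamma\rho\|\le2+\lambda\delta=O(\sqrt n)$, and likewise with $S$. □

## 4. Lower Bounds

### 4.1. RCM and Polytope Containment

**Theorem 4.1.** *Assume randomized ETH. There is a constant $c$ such that no randomized polynomial-time algorithm attains the ratio $d^{2/3}/(\log d)^c$ for (1) for all large $d$, even on instances with $\log N\le(\log d)^c$. The same holds for estimating the largest $t$ with $tY\subset\mathcal U$.*

*Proof.* Take $J=2$, so that $d=M^3$. By (5), Lemma 3.2 and Lemma 3.4(i), every assignment $f$ and all $\Psi,\Psi'\in\mathcal J$ satisfy

$$[\Phi(f),\Phi(f)]\ge M^2/2,\qquad |[\Psi,\Psi']|,\ |[\Psi,\Phi(f)]|,\ |[\Phi(f),\Psi]|\le n^3. \tag{12}$$

The last two bounds use $\delta\|\Psi\|\|\Phi(f)\|=O(\delta M^{3/2})=O(\sqrt n)$.

The set $\mathcal J$ is small enough to enumerate. We may therefore add linear constraints and define

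$$\mathcal M'=\{\mu\in\mathcal M\mid |[\Psi,\Phi(\mu)]|\le n^3\text{ and }|[\Phi(\mu),\Psi]|\le n^3\text{ for all }\Psi\in\mathcal J\}.$$

This polytope contains $0$. By (12), it also contains $\mu_f$ for every satisfying $f$.

Let $\mu,\mu'\in\mathcal M'$, with $\psi,\psi'$ as in (8). Bilinearity gives

$$[\Phi(\mu),\Phi(\mu')]-[\Phi(\mu)-\psi,\Phi(\mu')-\psi']=[\psi,\Phi(\mu')]+[\Phi(\mu),\psi']-[\psi,\psi']. \tag{13}$$

The right side is at most $2n^5+n^7$ in absolute value. If the formula is unsatisfiable, the second bracket on the left is $[\rho,\rho']$, which is $O(n)$ by Lemma 3.4(ii). In that case,

$$|[\Phi(\mu),\Phi(\mu')]|\le2n^7\qquad\text{for all }\mu,\mu'\in\mathcal M'. \tag{14}$$

Put $\mathcal D=\Phi(\mathcal M')-\Phi(\mathcal M')$ and

$$K=\Gamma\mathcal D+[-1/d,1/d]^d,\qquad Y=\Gamma S\mathcal D+[-1/d,1/d]^d. \tag{15}$$

These polytopes are symmetric and full-dimensional. By Lemma 3.4(ii), the cubes change $G(K,Y)$ by $O(1)$. Hence $G(K,Y)\le9n^7$ for an unsatisfiable formula, whereas $G(K,Y)\ge M^2/2=d^{2/3}/2$ for a satisfiable one.

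The construction takes time $2^{O(n/\ell)}=2^{o(n)}$ and succeeds with probability at least $0.98$. Moreover, $\log N\le n\le(\log d)^{16}$. For a large enough constant $c$, Lemma 2.1 therefore turns an algorithm with the stated ratio into a $2^{o(n)}$-time algorithm for 3-SAT. □

### 4.2. Quadratic Programming

Theorem 4.1 does not by itself give a lower bound in the measure (3). The range of a bilinear function on symmetric sets is symmetric, so the origin already has ratio 2. We also need to control $\varphi_{\min}$ on satisfiable formulas, and Theorem 3.3 provides this.

**Theorem 4.2.** *Assume randomized ETH. There is a constant $c$ such that no randomized polynomial-time algorithm attains the ratio $d^{2/3}/(\log d)^c$ in (3) for quadratic programs of rank at most $d$, for all large $d$, even when $\log N\le(\log d)^c$.*

*Proof.* Start from a formula with at most one satisfying assignment. In the notation of the previous proof, maximize $\varphi(\mu)=[\Phi(\mu),\Phi(\mu)]$ over $\mathcal M'$. The rank is at most $2M^3$. If the formula is unsatisfiable, (14) gives $\varphi\le2n^7$.

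Suppose that $f$ is the only satisfying assignment. Then $\varphi_{\max}\ge M^2/2$. For any $\mu\in\mathcal M'$, (8) reads $\Phi(\mu)-\psi=\pi\Phi(f)+\rho$. By (12) and Lemma 3.4,

$$[\pi\Phi(f)+\rho,\ \pi\Phi(f)+\rho]\ge\tfrac12(\pi M)^2-O(\pi M\sqrt n)-O(n)\ge-O(n).$$

Together with (13), this gives $\varphi_{\min}\ge-2n^7$. A point of ratio $\alpha$ therefore has value at least $M^2/(2\alpha)-2n^7$. This exceeds $2n^7$ when $\alpha<M^2/(8n^7)$, so the two cases are distinguished in time $2^{o(n)}$. □

### 4.3. Norms Known in Advance

In learning, the norm is usually chosen before the data are seen. An *algorithm with preprocessing* receives, free of charge, a polynomial-length string that may depend arbitrarily on $Y$.

**Theorem 4.3.** *A polynomial-time algorithm with preprocessing attains the ratio $\sqrt d$ for (1). Under non-uniform ETH, for every $\epsilon>0$, no such algorithm attains $O(d^{1/2-\epsilon})$, even when $\log N\le(\log d)^{c}$ for a constant $c$ depending on $\epsilon$.*

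*Proof.* By John's theorem (John, 1948), $Y$ has at most $d(d+1)/2$ vertices $y_i$ with $\|w\|_Y\le\sqrt d\max_i|y_i^\top w|$ for all $w$. Store these vertices, and maximize each $\pm y_i^\top w$ over $K_0$. The best maximizer has ratio $\sqrt d$.

For the lower bound, choose $J\ge2$ with $J/(2J+2)>1/2-\epsilon$. For each $n$, fix a grid and a matrix $\Gamma$ for which Lemmas 3.1 and 3.4 hold. Let $\mathcal B$ be a symmetric polytope between the Euclidean balls of radii 1 and 2, with a description of size polynomial in $d$ (Ben-Tal & Nemirovski, 2001). Put

$$Y=\{y\in\mathcal B\mid |y^\top\Gamma\Psi|\le1\text{ for all }\Psi\in\mathcal J\}.$$

This norm depends only on $n$. Define $K$ as in (15), with $\mathcal M$ in place of $\mathcal M'$.

If the formula is unsatisfiable, (8) gives $\|\Gamma\Phi(\mu)\|_Y\le n^J+2\|\Gamma\rho\|$. Thus $G(K,Y)=O(n^J)$.

If $f$ is satisfying, let $y=\Gamma S\Phi(f)/(2(2M)^{J/2})$. Then $\|y\|\le1$. By Lemmas 3.2 and 3.4(i),

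$$|y^\top\Gamma\Psi|=O\big(n^JM^{-J/2}+\delta M^{(J-1)/2}\big)=o(1),$$

so $y\in Y$. Hence $G(K,Y)\ge y^\top\Gamma\Phi(f)=\Omega(M^{J/2})$.

The gap is $\Omega(d^{J/(2J+2)}/n^J)$, and $\log N\le n\le(\log d)^{8J}$. If the ratio $O(d^{1/2-\epsilon})$ were attainable, hard-wiring the grid, $\Gamma$ and the preprocessing string would give circuits of size $2^{o(n)}$ for 3-SAT. □

## 5. Solution Method

We now solve (2) within the ratio $O((d\log N)^{2/3})$. The ingredients are ellipsoids inscribed in a lifted polytope (Zhen & den Hertog, 2018), rounding by random signs (Nemirovski et al., 1999) and a determinant potential (Khachiyan, 1996). After restricting to the span of $K$, we may assume that $K$ is full-dimensional and $Y\ne\{0\}$.

### 5.1. Inner and Outer Approximations

We first write $K$ in the form

$$K=\{Bs\mid s\in\mathcal L\cap\Delta\},$$

where $\Delta\subset\mathbb R^m$ is the standard simplex and $\mathcal L$ is a subspace containing a positive vector. To do so, delete every inequality whose slack is unbounded. This does not change $K$, because a recession direction restores these inequalities and leaves the image and the other slacks fixed. Then use the remaining slacks as variables, drop those that vanish identically, add one to make their sum constant, and rescale.

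Let $\mathcal W(K)$ be the set of matrices $BZ$ such that the columns of $Z\in\mathbb R^{m\times d}$ lie in $\mathcal L$ and its rows satisfy $\|z_i\|\le c_i$ for some $c\in\mathcal L\cap\Delta$. This set is compact, convex and invariant under right multiplication by orthogonal matrices. Put $\beta(K)=\max_{W\in\mathcal W(K)}\operatorname{tr}W$.

Define the same objects for $Y$. Let $\tau=\lceil\sqrt{2\ln(32dm)}\,\rceil$, using the larger of the two values of $m$.

**Lemma 5.1.** *(i) For $W\in\mathcal W(K)$ and a uniform $\varepsilon\in\{\pm1\}^d$, we have $W\varepsilon\in\tau K$ with probability at least $1-1/(16d)$.*

*(ii) In polynomial time one can find vectors $v_1,\dots,v_m$ with $K\subset\operatorname{conv}\{v_i\}$ and $\|v_i\|\le2\beta(K)$.*

*Both statements also hold for $Y$.*

*Proof.* (i) By Hoeffding's inequality, both vectors $s_\pm=\tau c\pm Z\varepsilon\in\mathcal L$ are nonnegative with the stated probability. Their entries sum to $2\tau$ in total. Since $K$ is symmetric, $W\varepsilon=(Bs_+-Bs_-)/2\in\tau K$.

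(ii) The second-order cone program defining $\beta(K)$ is strictly feasible. Its dual minimizes $\beta$ over $\eta_i\in\mathbb R$ and $b_i\in\mathbb R^d$ subject to

$$\|b_i\|\le\eta_i,\qquad \sum_is_ib_i=Bs\ \text{ and }\ \sum_is_i\eta_i=\beta\sum_is_i\quad\text{for all }s\in\mathcal L.$$

Solve the dual within a factor 2. Put $v_i=\beta b_i/\eta_i$, or $v_i=0$ if $\eta_i=0$. For $s\in\mathcal L\cap\Delta$, the point $Bs$ is the convex combination of the $v_i$ with weights $s_i\eta_i/\beta$. □

### 5.2. Approximation Algorithm

**Algorithm 5.2.**

**Step 1:** Find $W_0\in\mathcal W(K)$ that maximizes $|\det W|$ within a factor 2. Replace $K$ by $W_0^{-1}K$ and $Y$ by $W_0^\top Y$.

**Step 2:** Draw $8d$ sign vectors $\varepsilon$, and record those points $\varepsilon/\tau$ that lie in $K$.

**Step 3:** Use Lemma 5.1(ii) to compute vectors $v_i$ for $K$ and $v'_j$ for $Y$. Set $P=I$, and choose a rational $\kappa$ of order $(d^2/\log N)^{1/3}$.

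**Step 4:** For each $v\in\{v_i\}\cup\{v'_j\}$, maximize $w^\top P^{-1}v$ over $w\in K$. If some computed maximizer has $w^\top P^{-1}w>\kappa^2$, record it, add $ww^\top/\kappa^2$ to $P$, and repeat this step.

**Step 5:** Return the recorded point with the largest $Y$-norm, in the original coordinates.

By orthogonal invariance, Step 1 may be restricted to triangular matrices with positive diagonal. It is then a concave maximization, which the ellipsoid method solves to the required accuracy. In Step 4 we use basic LP solutions, whose bit length does not grow with the iterations.

**Theorem 5.3.** *Algorithm 5.2 runs in polynomial time and attains the ratio $O((d\log N)^{2/3})$ for (2). The same ratio is attainable for (1) and for quadratic programs of rank at most $d$.*

*Proof.* After Step 1, $I\in\mathcal W(K)$, and all determinants in $\mathcal W(K)$ are at most 2. A trace maximizer $W$ is symmetric positive semidefinite, by orthogonal invariance. Therefore

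$$2\ge\det\big((1-1/d)I+W/d\big)\ge\beta(K)/(ed),$$

which gives $\|v_i\|\le11d$.

Let $W'$ be a trace maximizer in $\mathcal W(Y)$. The variable $\varepsilon^\top W'\varepsilon$ lies in $[0,d\beta(Y)]$ and has mean $\beta(Y)$. It is thus at least $\beta(Y)/2$ with probability at least $1/(2d)$. By Lemma 5.1(i), this happens together with $\varepsilon/\tau\in K$ and $W'\varepsilon/\tau\in Y$ with probability at least $3/(8d)$.

Let $\gamma$ be the value that the algorithm returns. With probability at least $1-e^{-3}$, Step 2 ensures $\gamma\ge\beta(Y)/(2\tau^2)$. In that case $\|v'_j\|\le4\tau^2\gamma$.

Each update in Step 4 at least doubles $\det P$. After $r$ updates with points $w_1,\dots,w_r$, we have $2^r\le(1+r(11d)^2/\kappa^2)^d$. Hence $r=O(d\log N)$.

At termination, the Cauchy-Schwarz inequality and $P\succeq I$ give $\max_{w\in K}w^\top P^{-1}v\le\kappa\|v\|$ for every tested $v$. Let $(w^*,y^*)$ be optimal for (2). Since $w^*\in\operatorname{conv}\{v_i\}$ and $y^*\in\operatorname{conv}\{v'_j\}$,

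$$w^{*\top}P^{-1}w^*\le11d\kappa,\qquad w^{*\top}P^{-1}y^*\le4\tau^2\kappa\gamma.$$

By the definition of $P$, we have $w^*=P^{-1}w^*+\sum_t\lambda_tw_t$ with $\lambda_t=w_t^\top P^{-1}w^*/\kappa^2$. Moreover,

$$\sum_t\lambda_t^2=\kappa^{-2}\,w^{*\top}P^{-1}(P-I)P^{-1}w^*\le11d/\kappa.$$

Every recorded point satisfies $|w_t^\top y^*|\le\gamma$. It follows that

$$G(K,Y)\le\gamma\Big(4\tau^2\kappa+\sqrt{11dr/\kappa}\Big)=O\big((d\log N)^{2/3}\big)\,\gamma.$$

Lemmas 2.1 and 2.2 give the remaining claims. □

## 6. Conclusions

Under randomized ETH, and up to factors polynomial in $\log N$, the approximation threshold of non-convex RCM with polyhedral uncertainty sets and norms is $d^{2/3}$. Containment of projected polytopes and quadratic programming of rank $d$ have the same threshold. When the norm is known in advance, the worst-case exponent is $1/2$ under non-uniform ETH.

The lower bounds have two limitations. First, the hard instances have quasi-polynomially many auxiliary variables and inequalities. We do not know whether the exponent is still $2/3$ when $N$ is polynomial in $d$. Second, the hard norms are specially constructed, so our theorems give no lower bound for the Euclidean norm or the $L_1$-norm. The threshold for the $L_1$-norm, which is used for feature selection, is a natural next question.

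## References

- Abboud, A., Rubinstein, A., and Williams, R. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.
- Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback. *STOC*, 2004.
- Bellare, M. and Rogaway, P. The complexity of approximating a nonlinear program. *Math. Program.*, 1995.
- Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- Bhattiprolu, V. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.
- Brieden, A. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.
- Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. The complexity of unique $k$-SAT. *J. Comput. Syst. Sci.*, 2008.
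- Freund, R. and Orlin, J. On the complexity of four polyhedral set containment problems. *Math. Program.*, 1985.
- Gotoh, J. and Uryasev, S. Support vector machines based on convex risk functions and general norms. *Ann. Oper. Res.*, 2017.
- Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.
- Iwata, S., Nakatsukasa, Y., and Takeda, A. Computing the signed distance between overlapping ellipsoids. *SIAM J. Optim.*, 2015.
- John, F. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- Khachiyan, L. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 1996.
- Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- Nemirovski, A., Roos, C., and Terlaky, T. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 1999.
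- Perez-Cruz, F., Weston, J., Herrmann, D., and Schölkopf, B. Extension of the $\nu$-SVM range for classification. *Advances in Learning Theory*, 2003.
- Sherali, H. and Adams, W. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
- Takeda, A., Mitsugi, H., and Kanamori, T. A unified robust classification model. *ICML*, 2012.
- Vavasis, S. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 1992.
- Ye, Y. On affine scaling algorithms for nonconvex quadratic programming. *Math. Program.*, 1992.
- Zhen, J. and den Hertog, D. Computing the maximum volume inscribed ellipsoid of a polytopic projection. *INFORMS J. Comput.*, 2018.
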